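# GroupEnc: Refuting and Repairing the Privacy Theorem of VertiMRF

Claude

*Autonomous unpublished manuscript*

## Abstract

VertiMRF synthesizes vertically partitioned data from Flajolet-Martin sketches that share secret hash keys. Its main theorem asserts that $t$ runs over $d$ attributes are $(4\epsilon'\sqrt{td\log(1/\delta)},\delta)$-differentially private when each sketch is $\epsilon'$-private. **This theorem is false, so it has no proof at full strength.** We give a short counterexample for every $d\ge2$. With the parameters of the NLTCS experiment, a nominal budget of $0.4$ gives an actual privacy parameter of at least $92$.

We then prove two replacements. For the unchanged algorithm, about $(t/\delta)^{1-1/d}$ phantom elements per sketch are necessary and sufficient. For a modified encoder, GroupEnc, the originally claimed bound holds whenever it is at most $20\log(1/\delta)$. The proof of this last result needs only a ratio of two integrals and Hoeffding's bounds.

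## 1 Introduction

In the vertical federated setting, several parties hold different attributes of the same individuals, and a server wants to learn how these attributes are correlated. Flajolet-Martin (FM) sketches suit this task because sketches built with a common key can be merged. Moreover, a single sketch with a secret key, a floor and enough phantom elements satisfies differential privacy (DP) [10].

Zhao et al. [11] build VertiMRF on these two facts. Their encoder, LocEnc, sketches every value of every attribute under the same keys. The privacy of the system rests on their Privacy Analysis theorem [11, Section 4.3]. Any proof of that theorem faces two challenges.

*C1: The sketches are dependent.* One individual contributes the same hash value to $d$ sketches, so composition theorems do not apply.

*C2: Phantoms do not resemble records.* A record with a large hash raises $d$ sketches together, whereas a phantom raises only one.

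Earlier analyses avoid both challenges by treating one set [3, 10] or disjoint sets [9]. The proof in [11] addresses C1 by a case analysis, but overlooks C2, which makes the statement false. Our contributions are as follows.

- We refute the theorem with an attack that needs no key and works against any record whose attribute tuple is unique in the dataset (Theorem 1).
- We determine, up to a logarithmic factor, how many phantoms the unchanged algorithm needs (Theorems 1 and 2).
- We recover the claimed bound, by a short proof, for an encoder whose phantoms are records (Theorem 3). We also show that no placement of phantoms gives a cheap repair with one key per run (Theorem 4).

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record, as in the proof in [11]. Logarithms are natural unless a base is shown, and $0<\delta<1$ throughout.

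**Definition 1 (Differential Privacy [4]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D')\in S]\le e^\epsilon\Pr[\mathcal M(D)\in S]+\delta \tag{1}$$
for all ordered pairs of neighbors and all events $S$. When (1) holds without the term $\delta$, it is $\epsilon$-DP.

Post-processing with independent randomness preserves (1). We also use **Hoeffding's bounds** [7]. If $X_1,\dots,X_s\in[-c,c]$ are independent, then for all real $\lambda$ and all $x>0$,
$$\mathbb E\, e^{\lambda(X_i-\mathbb EX_i)}\le e^{\lambda^2c^2/2},\qquad \Pr\Big[\sum_i(X_i-\mathbb EX_i)>x\Big]\le e^{-x^2/(2sc^2)}. \tag{2}$$

### 2.2 DP Flajolet-Martin Sketch

Fix $\gamma>0$. A *geometric* variable takes values in $\{1,2,\dots\}$, with distribution function and mass function
$$F(m)=1-(1+\gamma)^{-m},\qquad f(m)=\gamma(1+\gamma)^{-m}.$$
As in [9, 10, 11], hash functions are ideal: distinct pairs of a key and an ID receive independent geometric values.

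A parameter $\epsilon'>0$ determines the phantom count and the floor:
$$k=\Big\lceil\frac1{e^{\epsilon'}-1}\Big\rceil,\qquad b=\Big\lceil\log_{1+\gamma}\frac1{1-e^{-\epsilon'}}\Big\rceil .$$
(The pseudocode of [11] misprints $e^{\epsilon'}-1$ as $e^{\epsilon'-1}$. We follow its Lemma 2.) These definitions give
$$1+\frac1k\le e^{\epsilon'},\qquad F(b)\ge e^{-\epsilon'},\qquad \frac1{k+1}\le1-e^{-\epsilon'}<\frac1k. \tag{3}$$

Let $W_s$ be the maximum of $b$ and $s$ independent geometric variables. The following fact is due to Smith, Song and Thakurta [10]. We reprove it in Appendix A.1.

**Lemma 1.** *For all integers $s\ge k$ and $m\ge b$,*
$$e^{-\epsilon'}\le\frac{\Pr[W_{s+1}=m]}{\Pr[W_s=m]}\le e^{\epsilon'}.$$

## 3 Privacy of Multi-Attribute Sketches

### 3.1 Problem Definition

A record has a distinct ID $i$ and a tuple $x^{(i)}\in\prod_{j=1}^d[u_j]$, where every $u_j\ge2$. LocEnc [11, Algorithm 3] performs $t$ independent runs. Run $h$ draws one hash function $H_h$ and releases, for every attribute $j$ and value $v$,
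$$\alpha^{(h)}_{j,v}=\max\Big(\{b\}\cup\{Y^{(h)}_{j,v,1},\dots,Y^{(h)}_{j,v,k}\}\cup\{H_h(i):x^{(i)}_j=v\}\Big).$$
The phantoms $Y$ are independent geometric variables. By Lemma 1, each sketch alone is $\epsilon'$-DP, so the hypothesis of the following claim holds.

**Claim (Privacy Analysis theorem of [11]).** *If each sketch is $\epsilon'$-DP, then LocEnc is $(4\epsilon'\sqrt{td\log(1/\delta)},\delta)$-DP for every $\delta<1$.*

**Adversary model.** As in [11], the server sees the sketches but not the keys. Our negative results concern this view. We make no assertion about an adversary who sees only the final synthetic data.

**Our goal.** We seek the true guarantee of LocEnc, and a mergeable encoder that attains the claimed one.

### 3.2 Overview of Our Solution

Suppose one record's hash exceeds every other value in a run. In each attribute, the largest sketch then sits at that record's value, so the run displays the whole record. At a threshold with tail probability $p$, this happens with probability about $p$. Phantoms imitate it only with probability at most $(kp)^d$. Comparing these quantities refutes the Claim.

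The repair makes the phantoms into records. The released sketches then become a function of sketches of *disjoint* sets, which removes both C1 and C2.

## 4 Privacy of LocEnc

### 4.1 A Counterexample

**Theorem 1 (Privacy Lower Bound).** *Let $d\ge2$. Let $D$ be any dataset of $n\ge0$ records in which the tuple $z$ does not occur, and let $D'$ add a record with tuple $z$. Put $N=n+k\sum_j(u_j-1)$ and assume*
$$8(1+\gamma)(N+t)\,\delta\le t. \tag{4}$$
*If LocEnc satisfies (1) on this pair, then*
$$\epsilon\ \ge\ (d-1)\log\frac t\delta-d\log\big(4(1+\gamma)k\big). \tag{5}$$

The proof is in Appendix A.2. It also covers neighbors defined by replacing a record.

To refute the Claim, fix $d\ge2$, the domains, $t$, $\gamma$, $n$ and any target $\epsilon>0$. Set $\epsilon'=\epsilon/(4\sqrt{td\log(1/\delta)})$, as LocEnc does. As $\delta\to0$ we have $k=O(\sqrt{\log(1/\delta)})$. Hence (4) eventually holds, and the right side of (5) tends to infinity. **The Claim therefore fails for all sufficiently small $\delta$.**

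**Where the earlier proof fails.** Appendix A.3 of [11] asserts that a tie between affected sketches has the same conditional probability on both datasets. Take $D=\emptyset$, $d=2$ and $m>b$, and consider
$$\Pr[\alpha_{2,z_2}=m\mid\alpha_{1,z_1}=m]$$
in one run. On $D$ this is at most $kf(m)$, which tends to $0$ as $m\to\infty$. On $D'$ it is at least $f(m)F(m)^{2k}/((k+1)f(m))$, which tends to $1/(k+1)$.

### 4.2 The Experimental Parameters

The NLTCS experiment of [11] has $n=21574$, $d=16$ binary attributes, $t=2000$ and $\delta=1/n$. Since $n<2^{16}$, some tuple is absent from the data. Take any $\gamma\le1$, which covers the range of the utility lemma in [11].

Here $4\sqrt{td\log(1/\delta)}<2260.4$ and $k\le\lceil1/\epsilon'\rceil$. Inequality (5) gives $\epsilon\ge263.7-16\log(8k)$, with the following values.

| Budget assigned to LocEnc | $k$ at most | Actual $\epsilon$ at least |
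|---|---|---|
| 0.1 | 22604 | 70 |
| 0.4 | 5651 | 92 |
| 1.6 | 1413 | 114 |

In every row the left side of (4) is below $286$, so Theorem 1 applies.

### 4.3 A Nearly Matching Guarantee

**Theorem 2 (Privacy Analysis of LocEnc).** *Let $d\ge2$, $0<\epsilon\le1$ and $L=\lceil\log_{1+\gamma}(4t/\delta)\rceil$. LocEnc is $(\epsilon,\delta)$-DP whenever $\epsilon'$ is small enough that*
$$k\ \ge\ 8\Big(1+\frac1\gamma\Big)\Big(\frac L\epsilon\Big)^{1/d}\Big(\frac t\delta\Big)^{1-1/d}. \tag{6}$$

The proof is in Appendix A.3. For fixed $d$, $\gamma$, $\epsilon$ and domains, (6) is optimal up to a factor $O(L^{1/d})$. To see this, suppose LocEnc is $(\epsilon,\delta)$-DP with $\delta\le1/(16(1+\gamma))$, and take $n=0$. According as (4) holds or fails,
$$k\ge\frac{e^{-\epsilon/d}}{4(1+\gamma)}\Big(\frac t\delta\Big)^{1-1/d}\qquad\text{or}\qquad k>\frac{t/\delta}{16(1+\gamma)\sum_j(u_j-1)}.$$
Thus $k$ must grow polynomially in $1/\delta$. Changing the constant or the logarithmic factor in the Claim cannot rescue it.

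## 5 GroupEnc

### 5.1 Encoding with Phantom Records

The parties fix $r$ public groups of attributes, independently of the data. Groups may overlap and may span parties. For a group $B\subseteq[d]$, write $\mathcal X_B=\prod_{j\in B}[u_j]$.

> **Algorithm 1: GroupEnc.** For each run $h\in[t]$ and each group $B$:
>
> 1. The parties agree on a fresh secret hash key.
> 2. For every $y\in\mathcal X_B$, they add $k$ phantom records with tuple $y$. These records have distinct public IDs, reserved for this purpose.
> 3. For every $j\in B$ and $v\in[u_j]$, the owner of attribute $j$ releases $\alpha^{(h,B)}_{j,v}$. This is the maximum of $b$ and the hashes of all real and phantom records with value $v$ at $j$.

As in LocEnc, the parties share only keys, and each sends one message to the server.

**Theorem 3 (Privacy Analysis of GroupEnc).** *For every $\delta\in(0,1)$, GroupEnc is $(\epsilon_*,\delta)$-DP with*
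$$\epsilon_*=\epsilon'\sqrt{2tr\log(1/\delta)}+\tfrac12tr\,\epsilon'^2.$$
*In particular, let $r\le d$ and $\epsilon=4\epsilon'\sqrt{td\log(1/\delta)}$. Then GroupEnc is $(\epsilon,\delta)$-DP whenever $\epsilon\le20\log(1/\delta)$.*

The proof is in Appendix A.4. It uses no Rényi divergence and no conditioning between sketches. We also show there that some restriction on the range of $\epsilon$ is necessary, even for $d=1$.

### 5.2 Marginal Estimation and Cost

**Estimation.** Let $M\subseteq B$ and $\mathbf v\in\mathcal X_M$. Let $T_M[\mathbf v]$ count the real records that equal $\mathbf v$ on $M$. The merged sketch
$$\max\{\alpha^{(h,B)}_{j,v}:j\in M,\ v\ne\mathbf v_j\}$$
covers exactly the real and phantom records that differ from $\mathbf v$ on $M$. It therefore has the law of $W_s$, independently across runs, with
$$s=n-T_M[\mathbf v]+k|\mathcal X_B|\big(1-1/|\mathcal X_M|\big).$$
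The estimator CarEst of [11] thus applies after changing the phantom count that it subtracts. When $M=B$ is a pair of binary attributes, that count is $3k$ in place of $2k$.

**Cost.** GroupEnc sends $t\sum_B\sum_{j\in B}u_j$ sketches, and supports only marginals contained in a group.

- Any $d$ groups can use the original value of $\epsilon'$.
- Covering all pairs takes $r=\binom d2$. Calibrating with $r$ in place of $d$ multiplies $k$ by about $\sqrt{(d-1)/2}$.
- The single group $[d]$ supports every marginal with one key per run, but uses $k\prod_ju_j$ phantoms.

The next theorem, proved in Appendix A.5, shows that a large cost is unavoidable with one key per run.

**Theorem 4 (Cost of a Single Key).** *Modify LocEnc so that each run draws $K\ge k$ independent geometric phantoms in total. Each is inserted into an arbitrary fixed set of sketches, with the same placement in every run. If the result is $(\epsilon,\delta)$-DP and $8(1+\gamma)(K+t)\delta\le t$, then $K\ge\frac14e^{-\epsilon}\prod_ju_j$.*

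## 6 Related Work

**Private sketches.** Smith, Song and Thakurta [10] proved Lemma 1 and composed it over independent keys. Dickens, Thaler and Ting [3] extended such guarantees to order-invariant sketches.

**Sketches in the vertical setting.** Li, Wang and Li [9] showed that sketching all cells of one partition costs no more privacy than sketching one cell. This is the closest predecessor of Theorem 3. Our added step is to arrange the phantoms so that the joint message of all parties is a function of such partition sketches. Their protocol also shares keys between parties, so for fixed partitions Theorem 1 applies to the parties' combined sketches. Their per-party theorem is unaffected.

**Reuse of hash keys.** Desfontaines, Lochbihler and Basin [2, Section 8.1] observed that several sketches with one secret salt reveal information about the hashes of their common users. Hehir, Ting and Cormode [6] also warn that reusing a hash breaks the privacy guarantees of secret-hash sketches. The qualitative danger is therefore known. We know of no earlier refutation of the Claim or determination of the required phantom count.

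**Proof techniques.** The concentration step for Theorem 3 is the advanced composition argument of Dwork, Rothblum and Vadhan [5], with the constants found in Bun and Steinke [1]. Theorem 2 uses the standard second-moment method for mixtures [8].

## 7 Conclusion

The privacy theorem of VertiMRF fails because independent phantoms cannot hide a record that raises several sketches at once. The unchanged encoder needs about $(t/\delta)^{1-1/d}$ phantoms per sketch. Phantom records restore the claimed bound with a short proof, at the price of fixing attribute groups in advance. We have not evaluated the quality of synthetic data produced with GroupEnc.

## A Appendix

### A.1 Proof of Lemma 1

For $m=b$ the ratio is $F(b)^{s+1}/F(b)^s=F(b)$. For $m>b$ it is
$$\frac{F(m)^{s+1}-F(m-1)^{s+1}}{F(m)^s-F(m-1)^s}=\frac{\int_{F(m-1)}^{F(m)}(s+1)y^s\,dy}{\int_{F(m-1)}^{F(m)}s\,y^{s-1}\,dy}.$$
The integrands have ratio $(1+1/s)y\in[F(b),\,1+1/k]$. By (3), this interval lies in $[e^{-\epsilon'},e^{\epsilon'}]$. ∎

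### A.2 Proof of Theorem 1

Choose the integer $m$ for which $p=(1+\gamma)^{-m}$ satisfies
$$4\delta/t\le p<4(1+\gamma)\delta/t.$$
By (4), $(N+t)p\le1/2$. Since $N+t\ge k+1$, (3) gives $p\le1-e^{-\epsilon'}$, and hence $m\ge b$.

Say that a run *displays* $z$ if its sketches exceeding $m$ are exactly $\alpha_{1,z_1},\dots,\alpha_{d,z_d}$. Let $S$ be the event that some run displays $z$.

*On $D$.* Every record belongs to some sketch $(j,v)$ with $v\ne z_j$. So in a run that displays $z$, no record has a hash above $m$. Each of the $d$ sketches $(j,z_j)$ must then have its own phantom above $m$. Independence and union bounds give
$$\Pr\nolimits_D[S]\le t(kp)^d.$$

*On $D'$.* Let $E_h$ be the event that both of the following hold:

- The new record's hash exceeds $m$ in run $h$ and in no other run.
- In run $h$, the $n$ other hashes and the $k\sum_j(u_j-1)$ phantoms of the sketches $(j,v)$ with $v\ne z_j$ are all at most $m$.

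The events $E_h$ are disjoint, and each implies $S$. Each has probability $p(1-p)^{N+t-1}\ge p/2$, by Bernoulli's inequality. Hence
$$\Pr\nolimits_{D'}[S]\ge tp/2\ge2\delta.$$

Now (1) gives $\delta\le e^\epsilon t(kp)^d$. Substituting the upper bound on $p$ yields (5). ∎

If $D'$ instead changes an existing record's tuple to $z$, the same argument applies with one fewer hash to control.

### A.3 Proof of Theorem 2

**Step 1: remove the other records.** Let $D'$ add a record with tuple $z$ to an arbitrary dataset $D$. In one run, let $H$ be its hash, and let $Z_j$ be the maximum of $b$ and the phantoms of sketch $(j,z_j)$. The $Z_j$ are independent copies of $W_k$.

The output on $D$ is a function of $Z=(Z_1,\dots,Z_d)$ and of randomness independent of $(Z,H)$. The output on $D'$ is the same function with $Z$ replaced by the coordinatewise maximum $Z\vee H$. It therefore suffices to compare the product laws $Q^t$ and $P^t$, where $Z\sim Q$ and $Z\vee H\sim P$.

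Put $\tilde H=H$ if $b<H\le L$, and $\tilde H=b$ otherwise. Let $\tilde P$ be the law of $Z\vee\tilde H$. The vectors $Z\vee H$ and $Z\vee\tilde H$ agree unless $H>L$. So for every event $S$,
$$|P^t(S)-\tilde P^t(S)|\le t(1+\gamma)^{-L}\le\delta/4. \tag{7}$$

**Step 2: bound the second moment.** For $a\ge b$, put $w_a=\Pr[Z_1\le a]/\Pr[Z_1=a]\ge1$. The likelihood ratio of $Z_1\vee a$ with respect to $Z_1$ is
$$\ell_a(y)=w_a\mathbf 1[y=a]+\mathbf 1[y>a].$$
Under the law of $Z_1$ we have $\ell_b=1$, $\mathbb E\ell_a=1$ and $\mathbb E\ell_a^2\le w_a$. Also $\ell_a\ell_{a'}=\ell_{a'}$ for $a<a'$, so this product has mean $1$. Expanding the square of
$$\frac{\tilde P}{Q}(y)=\sum_a\Pr[\tilde H=a]\prod_{j=1}^d\ell_a(y_j)$$
therefore gives
$$\chi:=\mathbb E_Q\big[(\tilde P/Q)^2\big]-1=\sum_a\Pr[\tilde H=a]^2\big((\mathbb E\ell_a^2)^d-1\big)\le\sum_{b<a\le L}f(a)^2w_a^d.$$

For $a>b$, (3) gives $kf(a)\le k(1-F(b))<1$. Hence
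$$\frac1{w_a}=1-\Big(1-\frac{f(a)}{F(a)}\Big)^k\ge1-e^{-kf(a)}\ge\frac{kf(a)}2.$$
For $a\le L$ we have $f(a)\ge\phi:=\frac\gamma{1+\gamma}\cdot\frac\delta{4t}$. Condition (6) implies $(2/k)^d\le(\epsilon/L)\phi^{d-1}$. Since $d\ge2$,
$$\chi\le L\,(2/k)^d\phi^{2-d}\le\epsilon\phi\le\frac{\epsilon\delta}{4t}.$$

**Step 3: combine the runs.** Under $Q^t$, the ratio $\tilde P^t/Q^t$ has mean $1$ and variance
$$(1+\chi)^t-1\le e^{\epsilon\delta/4}-1\le\epsilon\delta/2.$$
By the Cauchy–Schwarz and AM–GM inequalities,
$$|\tilde P^t(S)-Q^t(S)|\le\sqrt{Q^t(S)\,\epsilon\delta/2}\le\frac\epsilon2Q^t(S)+\frac\delta4.$$
With (7), this gives $|P^t(S)-Q^t(S)|\le\frac\epsilon2Q^t(S)+\frac\delta2$. For $\epsilon\le1$ we have $1+\epsilon/2\le(1-\epsilon/2)^{-1}\le\min(e^\epsilon,2)$, so (1) holds in both directions. ∎

### A.4 Proof of Theorem 3

For a run $h$, a group $B$ and $y\in\mathcal X_B$, let $\beta^{(h,B)}_y$ be the maximum of $b$ and the hashes of the real and phantom records that equal $y$ on $B$. Then
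$$\alpha^{(h,B)}_{j,v}=\max_{y:\,y_j=v}\beta^{(h,B)}_y,$$
so it suffices to prove that the array $\beta$ is private. Its entries involve disjoint sets of key–ID pairs and are therefore independent. Each has the law of some $W_s$ with $s\ge k$. Adding a record raises $s$ by one in exactly $tr$ entries.

Let $P$ and $Q$ be the laws of $\beta$ on two neighbors, in either order. Under $P$, the loss $\log(P/Q)$ is a sum of $tr$ independent log-likelihood ratios $X_i$. By Lemma 1, $|X_i|\le\epsilon'$. The two laws have the same support, so $\mathbb E e^{-X_i}=1$.

The first bound in (2), with $\lambda=-1$, gives $\mathbb EX_i\le\epsilon'^2/2$. The second, with $x=\epsilon'\sqrt{2tr\log(1/\delta)}$, then shows that the loss exceeds $\epsilon_*$ with $P$-probability at most $\delta$. Thus $P(S)\le e^{\epsilon_*}Q(S)+\delta$ for every event $S$.

Finally, if $r\le d$ and $\epsilon=4\epsilon'\sqrt{td\log(1/\delta)}\le20\log(1/\delta)$, then
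$$\epsilon_*\le\frac{\sqrt2}4\epsilon+\frac{\epsilon^2}{32\log(1/\delta)}\le\Big(\frac{\sqrt2}4+\frac58\Big)\epsilon<\epsilon.\qquad∎$$

**A range restriction is necessary.** Take $d=r=1$, where GroupEnc and LocEnc coincide. Fix $\epsilon'$ and $\delta$, and let $P$ and $Q$ be the output laws on one record and on no records. The loss is a sum of $t$ i.i.d. bounded variables. Their mean $\mu$ is the Kullback–Leibler divergence between the distinct laws of $W_{k+1}$ and $W_k$, so $\mu>0$.

Let $S$ be the event that the loss exceeds $t\mu/2$. Then $Q(S)\le e^{-t\mu/2}$, while $P(S)\to1$ as $t\to\infty$ by the law of large numbers. So (1) forces $\epsilon\ge t\mu/2-O(1)$, which rules out an unrestricted bound of order $\sqrt t$.

### A.5 Proof of Theorem 4

Choose $m$ and $p$ as in Appendix A.2, with $K$ in place of $N$. On the empty dataset, a run displays at most one tuple, and does so only if some phantom exceeds $m$. Hence some tuple $z$ is displayed with probability at most $Kp/\prod_ju_j$ in each run.

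Now add a record with tuple $z$. Use the events $E_h$ of Appendix A.2, this time requiring all $K$ phantoms of run $h$ to be at most $m$. They show that some run displays $z$ with probability at least $tp/2$. Since $\delta\le tp/4$, (1) gives
$$\frac{tp}4\le e^\epsilon\,\frac{tKp}{\prod_ju_j},$$
which is the stated bound. ∎
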